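\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\def\tP{{\tilde{P}}}
\def\tK{{\tilde{K}}}
\def\tC{{\tilde{C}}}
\def\tc{{\tilde{c}}}
\def\tS{{\tilde{\Sigma}}}
\def\hH{{\hat{H}}}
\def\one{{\mathbf{1}}}
\def\cA{{\mathcal{A}}}
\def\cC{{\mathcal{C}}}
\def\cE{{\mathcal{E}}}
\def\bbR{{\mathbb{R}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{$M$-ary Hypothesis Testing Under Contaminated Likelihoods with Arbitrary Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Label noise replaces the likelihoods of a testing problem by unknown mixtures of them. For two hypotheses, Wei and Varshney showed that the contamination proportions are in bijection with the maximal mixture proportions of the true likelihoods. We extend this theorem to any number $M$ of linearly independent likelihoods, with no irreducibility or scattering assumption. A new quantity appears when $M\ge3$: the circulation of the noise around triples of hypotheses, which has $(M-1)(M-2)/2$ coordinates. Given the circulation and the maximal mixture proportions, the contamination matrix is the unique solution of a linear program, and $(M-1)(M+2)/2$ summaries of the proportions already determine it. No continuous statistic with fewer coordinates can replace the circulation, and no other linear statistic of the same size makes the program exact. We also prove a stability bound and apply it to robust testing.
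\end{abstract}
\begin{IEEEkeywords}
identifiability, label noise, linear programming, minimax, mixture proportions
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When training labels are unreliable, the distribution recorded for each hypothesis is a mixture of all the true likelihoods, and a test that ignores the mixing can be suboptimal. In this paper we determine what must be known in order to undo the mixing when there are $M$ hypotheses whose likelihoods overlap arbitrarily. We show that the mixing can then be undone by linear programming.

Wei and Varshney \cite{wei2014} were led to the binary problem by the prediction of employee resignations. Questions of that kind often have more than two answers. An employee may stay, transfer or leave, and may be filed under one of many job roles while performing another. The classes in such data overlap heavily, so one cannot count on observations that rule out some of the hypotheses.

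Scott, Blanchard and Handy \cite{scott2013} identified the binary contamination model when the true likelihoods are mutually irreducible. Theorem~1 of \cite{wei2014} removes that assumption. It gives two linear equations that put the contamination proportions in bijection with the two maximal mixture proportions of the true likelihoods. For $M\ge3$, the closest results still restrict the overlap. They assume joint irreducibility \cite{blanchard2014,katz2019} or the weaker sufficiently scattered condition \cite{huang2014,li2021}, and \cite{li2021} recovers the model by nonconvex volume minimization. Theorem~\ref{thm:main} in Section~\ref{sec:theory} gives the relations and the bijection for every $M$ and every overlap, and reduces to \cite[Thm.~1]{wei2014} when $M=2$. It uses one more input, the circulation of the noise, which is void in the binary case and is not needed under the assumptions of \cite{blanchard2014,katz2019,li2021}. Theorem~\ref{thm:stab} allows both inputs to be inexact, and Theorem~\ref{thm:nec} shows that for arbitrary likelihoods the extra input cannot be reduced. Section~\ref{sec:robust} treats robust tests and Section~\ref{sec:numerical} gives two examples.

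More broadly, the set of all solutions of a mixture model is known to be a set of nested simplices \cite{mond2003,henry2014}, and we start from that description. Other ways of selecting one solution use posterior bounds for two components \cite{zhu2023}, parametric density ratios \cite{zhang2026}, or anchor regions \cite{bonnet2026}. Extremal ellipsoids were used for unmixing under a scattering condition in \cite{lin2018}. Our zero-circulation case is related to the uniqueness of monotone transport maps \cite{brenier1991} and of the largest positive definite image of one convex body inside another \cite{artstein2021}. Nonzero and inexact circulation require a matrix inequality, which we obtain by extending an argument of Kahan \cite{kahan1973}.

\section{Problem Statement}
\label{sec:prob}

An observation $Y$ has distribution $P_i$ under hypothesis $i\in\{1,\dots,M\}$. Write $P=(P_1,\dots,P_M)^T$. We are given only
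\begin{equation}\label{eqn:model}
\tP=\Pi P,
\end{equation}
where $\Pi=(\pi_{ij})$ is an unknown row-stochastic matrix. Any such pair $(P,\Pi)$ is called a \emph{solution}. As in \cite{wei2014}, $\tP$ is known exactly. We assume that $\tP_1,\dots,\tP_M$ are linearly independent, which for $M=2$ means that they differ. In every solution $\Pi$ is then invertible and the $P_i$ are linearly independent. We impose the condition
\begin{equation}\label{eqn:pos}
v\Pi v^T>0\quad\text{for every row vector } v\ne0 \text{ with } v\one=0,
\end{equation}
where $\one$ is the column of ones. For $M=2$ with off-diagonal entries $\pi_0,\pi_1$, this is the condition $\pi_0+\pi_1<1$ of \cite{scott2013,wei2014}. In general it holds whenever $2\pi_{ii}>\sum_{j\ne i}(\pi_{ij}+\pi_{ji})$ for all $i$.

Let $n=M-1$. Let $\cA$ be the affine space of row vectors $z$ with $z\one=1$, and let $\Delta\subset\cA$ be the probability simplex, with vertices $e_i$ and center $o=\one^T/M$. Interiors are taken in $\cA$, and $\|\cdot\|$ is the Euclidean or spectral norm. Fix an $n\times M$ matrix $Q$ with $QQ^T=I$ and $Q\one=0$, so that $Q^TQ=I-\one o$, and write $A^\circ=QAQ^T$. If $A\one=\rho\one$ for a scalar $\rho$, then
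\begin{equation}\label{eqn:calc}
QA=A^\circ Q,\qquad (AB)^\circ=A^\circ B^\circ,\qquad \tr A=\rho+\tr A^\circ .
\end{equation}
In particular, two matrices with unit row sums and the same $A^\circ$ differ by $\one v$ for some row $v$ with $v\one=0$. We decompose
\[
T=\Pi^\circ=S+\Omega,\qquad S^T=S,\qquad \Omega^T=-\Omega,
\]
and define $T',S',\Omega'$ in the same way for a second matrix $\Pi'$. Condition \eqref{eqn:pos} says that $S\succ0$.

We call $\Omega$ the \emph{circulation}. Knowing it is the same as knowing the net flows around triples,
\[
(e_i-e_k)(\Pi-\Pi^T)(e_j-e_k)^T=(\pi_{ij}+\pi_{jk}+\pi_{ki})-(\pi_{ji}+\pi_{kj}+\pi_{ik}).
\]
It has $m=(M-1)(M-2)/2$ coordinates. It vanishes for every binary model, and whenever $\Pi$ is a symmetric matrix plus a matrix with identical rows, that is, symmetric confusion on top of a common background.

\section{Contamination Model Theory}
\label{sec:theory}

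For distributions $F$ and $G$, the maximal mixture proportion $\nu^\ast(F,G)$ is the largest $t\in[0,1]$ such that $F-tG$ is a non-negative measure \cite{scott2013}. We apply it to mixtures of the hypotheses and define
\[
\nu_P(a,b)=\nu^\ast(aP,bP)\quad(a,b\in\Delta),\qquad K(P)=\{z\in\cA: zP\ge0\}.
\]
We abbreviate $K=K(P)$ and $\tK=K(\tP)$. The first lemma shows that $\nu_P$ and $K$ carry the same information. Its last part is the nested-simplex description mentioned in Section~\ref{sec:intro}.

\begin{lemma}\label{lem:body}
(a) If the $P_i$ are linearly independent, then $K$ is compact and convex and contains $\Delta$. For $a\ne b$ in $\Delta$, the ray from $b$ through $a$ leaves $K$ at
\begin{equation}\label{eqn:ray}
b+\frac{a-b}{1-\nu_P(a,b)}.
\end{equation}
Thus $K$ determines $\nu_P$, and $\nu_P(\cdot,o)$ determines $K$.

(b) Every compact convex $\cC$ with $\Delta\subseteq\cC\subset\cA$ equals $K(P)$ for some linearly independent $P$.

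(c) An invertible stochastic matrix $\Pi$ belongs to a solution if and only if the rows of $\Pi^{-1}$ lie in $\tK$. In that case $K=\tK\Pi$.
\end{lemma}
\begin{IEEEproof}
(a) The set $K$ is an intersection of closed half-spaces and contains $\Delta$. The total variation of $zP$ is a norm in $z$ and equals $1$ on $K$, so $K$ is bounded. For $0\le t<1$, we have $(a-tb)P\ge0$ exactly when $b+(a-b)/(1-t)\in K$, which gives \eqref{eqn:ray}. Every ray from $o$ contains a point $a\neq o$ of $\Delta$, which gives the last assertion.

(b) Let $\mathcal{Y}$ be the set of columns $y$ with $oy=0$ and $1+zy\ge0$ for all $z\in\cC$. Since $\cC$ is bounded and $o$ is interior to it, $\mathcal{Y}$ is a compact neighborhood of $0$ in $\one^\perp$. It therefore carries a probability measure $\mu$ with full support and mean zero: mix the uniform distribution with a point mass at a small negative multiple of its mean. Put $P_i(dy)=(1+y_i)\mu(dy)$. Then $zP$ has density $z\one+zy$, so the $P_i$ are linearly independent, and $K(P)=\cC$ by the bipolar theorem.

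(c) The entries of $\Pi^{-1}\tP$ are distributions exactly when the rows of $\Pi^{-1}$ are in $\tK$. The identity $z\tP=(z\Pi)P$ gives $K=\tK\Pi$.
\end{IEEEproof}

Recovering $\Pi$ thus amounts to finding an affine map between two convex bodies. The next lemma will let us compare two such maps whatever the shape of the bodies. For $\theta\in[0,90^\circ)$ and $\delta,\eta\ge0$, define
\begin{equation}\label{eqn:alpha}
\alpha_\ell=\frac{\delta\sec^2\theta+\eta(\tan\theta+\ell)}{(1-\sin\theta)^{\ell}},\qquad \alpha=\alpha_{\lceil\log_2 n\rceil}.
\end{equation}
The case $\delta=\eta=0$ of the lemma is an inertia theorem of the type in \cite{ostrowski1962,carlson1963}. The case $T=I$, and the idea of repeatedly halving a triangular form, are essentially due to Kahan \cite{kahan1973}.

\begin{lemma}\label{lem:matrix}
Let $T,X$ be complex $n\times n$ matrices. For columns $y\in\mathbb{C}^n$ put $t(y)=y^\ast Ty$, $x(y)=y^\ast Xy$ and $s(y)=\re t(y)$. Suppose that for all $y\ne0$,
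\[
s(y)>0,\qquad |\im t(y)|\le s(y)\tan\theta,\qquad |\im x(y)|\le\eta s(y),
\]
and that every eigenvalue of $T^{-1}X$ has real part at most $\delta$. Then $\re x(y)\le\alpha s(y)$ for all $y$.
\end{lemma}
\begin{IEEEproof}
We prove the bound with $\alpha_\ell$ for all $n\le2^\ell$ by induction on $\ell$. Note that $\alpha_\ell$ is non-decreasing in $\ell$. If $n=1$, rescale so that $T=1+\mathrm{i}\tau$ with $|\tau|\le\tan\theta$. The eigenvalue condition reads $\re X+\tau\im X\le\delta(1+\tau^2)$, so $\re X\le\alpha_0$.

Let $2\le n\le2^\ell$. By Schur's theorem, $T^{-1}X$ has an invariant subspace $E_1$ of dimension $\lceil n/2\rceil$. Put $E_2=(TE_1)^\perp$. Since $t(y)\ne0$ for $y\neq0$, we have $E_1\cap E_2=\{0\}$, so $\mathbb{C}^n=E_1\oplus E_2$. Since $XE_1\subseteq TE_1$,
\[
y_2^\ast Ty_1=y_2^\ast Xy_1=0\qquad(y_1\in E_1,\ y_2\in E_2).
\]
Let the columns of $J$ be a basis of $E_1$ followed by a basis of $E_2$. Then $J^\ast TJ$ and $J^\ast XJ$ are block upper triangular, with diagonal blocks $T_k$ and $X_k$, say. As $(J^\ast TJ)^{-1}J^\ast XJ$ is similar to $T^{-1}X$, the eigenvalues of $T_k^{-1}X_k$ are among those of $T^{-1}X$. The other hypotheses also pass to the blocks. By induction, $\re x\le\alpha_{\ell-1}s$ on $E_1$ and on $E_2$.

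Fix $y_k\in E_k$ and put $\sigma=s(y_1)+s(y_2)$. For $|\omega|=1$,
\begin{align*}
t(y_1+\omega y_2)&=t(y_1)+t(y_2)+\omega\,y_1^\ast Ty_2,\\
x(y_1+\omega y_2)&=x(y_1)+x(y_2)+\omega\,y_1^\ast Xy_2.
\end{align*}
The two inequalities $\sin\theta\re t\pm\cos\theta\im t\ge0$ hold for every $\omega$. Minimizing each over $\omega$ gives
\[
|y_1^\ast Ty_2|\le\sigma\sin\theta\pm\cos\theta\,\im\bigl(t(y_1)+t(y_2)\bigr).
\]
Hence $|y_1^\ast Ty_2|\le\sigma\sin\theta$ and $s(y_1+y_2)\ge(1-\sin\theta)\sigma$. Next choose $\omega$ with $\omega\,y_1^\ast Xy_2=\mathrm{i}\,|y_1^\ast Xy_2|$. Then
\[
2|y_1^\ast Xy_2|=\im x(y_1+\omega y_2)-\im x(y_1-\omega y_2)
\le\eta\bigl(s(y_1+\omega y_2)+s(y_1-\omega y_2)\bigr)=2\eta\sigma .
\]
Together these bounds give
\[
\re x(y_1+y_2)\le(\alpha_{\ell-1}+\eta)\sigma\le\frac{\alpha_{\ell-1}+\eta}{1-\sin\theta}\,s(y_1+y_2)\le\alpha_\ell\,s(y_1+y_2),
\]
which completes the induction.
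\end{IEEEproof}

For a matrix $\Pi$ satisfying \eqref{eqn:pos} and a second matrix $\Pi'$, we use \eqref{eqn:alpha} with
\begin{equation}\label{eqn:angles}
\tan\theta=\|S^{-1/2}\Omega S^{-1/2}\|,\qquad \eta=\|S^{-1/2}(\Omega'-\Omega)S^{-1/2}\|.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\Pi,\Pi'$ be real matrices with unit row sums, with $\Pi$ invertible and satisfying \eqref{eqn:pos}. Let $\cC\subset\cA$ be compact and convex with non-empty interior.

(a) If $\cC\Pi'-o\subseteq(1+\delta)(\cC\Pi-o)$, then $S'\preceq(1+\alpha)S$.

(b) If $\cC\Pi'\subseteq\cC\Pi$ and $\Omega'=\Omega$, then $\tr\Pi'\le\tr\Pi$, with equality only if $\Pi'=\Pi$.
\end{lemma}
\begin{IEEEproof}
(a) The set $(\cC\Pi-\cC\Pi)Q^T$ is the unit ball of a norm on rows in $\bbR^n$. By hypothesis and \eqref{eqn:calc}, right multiplication by $(\Pi^{-1}\Pi')^\circ=T^{-1}T'$ has operator norm at most $1+\delta$ for this norm. Its spectral radius is therefore at most $1+\delta$, so the eigenvalues of $T^{-1}(T'-T)$ have real part at most $\delta$. Apply Lemma~\ref{lem:matrix} with $X=T'-T$. Its other hypotheses hold by \eqref{eqn:angles}.

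(b) Here $\delta=\eta=\alpha=0$, so $T'-T=S'-S\preceq0$. By \eqref{eqn:calc}, $\tr\Pi'\le\tr\Pi$, and equality forces $T'=T$. Then $\Pi'=\Pi+\one v$ and $\cC\Pi+v\subseteq\cC\Pi$. Since $\cC\Pi$ is bounded, $v=0$.
\end{IEEEproof}

We use two descriptions of $K$, both of which are functions of $\nu_P$ by Lemma~\ref{lem:body}. The first is the support function $h(u)=\max_{z\in K}zu$. The second is finite-dimensional. Every convex body lies in a unique ellipsoid of least volume \cite{henk2012}, and we write that of $K$ as
\[
\cE=\{c+\xi\Sigma^{1/2}Q:\|\xi\|\le1\},\qquad c\in\cA,\quad\Sigma\succ0.
\]
The pair $(c,\Sigma)$ has $(M-1)(M+2)/2$ coordinates. The corresponding objects $\tilde h,\tilde\cE,\tc,\tS$ for $\tK$ are known. Combining Lemmas~\ref{lem:body} and \ref{lem:compare} gives the main result.

\begin{theorem}\label{thm:main}
Let $M\ge2$ and let $(P,\Pi)$ be a solution satisfying \eqref{eqn:pos}.

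(a) The following relations hold:
\begin{equation}\label{eqn:relations}
\tilde h(\Pi u)=h(u)\quad(u\in\bbR^M),\qquad \tc\,\Pi=c,\qquad T^T\tS\,T=\Sigma .
\end{equation}

(b) The matrix $\Pi$ is the unique optimum of the linear program
\begin{equation}\label{eqn:LP}
\min_{\Pi'}\ \sum_{i\ne j}\pi'_{ij}\quad\text{s.t.}\quad \Pi'\one=\one,\quad \Omega'=\Omega,\quad z\Pi'u\le h(u)\quad(z\in\tK,\ u\in\bbR^M).
\end{equation}

(c) For fixed $\tP$, the map $\Pi\mapsto(c,\Sigma,\Omega)$, which has $M(M-1)$ coordinates, is a bijection from the solutions satisfying \eqref{eqn:pos} onto its image. Its inverse is
\begin{equation}\label{eqn:inverse}
\Pi=\one c+(I-\one\tc)Q^TTQ,
\end{equation}
where $T$ is the unique maximizer of $\tr T'$ over the convex set $\{T':\Omega'=\Omega,\ T'^T\tS\,T'\preceq\Sigma\}$. If $\Omega=0$, then
\begin{equation}\label{eqn:closed}
T=\tS^{-1/2}\bigl(\tS^{1/2}\Sigma\,\tS^{1/2}\bigr)^{1/2}\tS^{-1/2}.
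\end{equation}
\end{theorem}
\begin{IEEEproof}
(a) The first relation restates $K=\tK\Pi$. The map $z\mapsto z\Pi$ is an affine bijection of $\cA$ and scales all volumes equally, so $\cE=\tilde\cE\Pi$. Comparing centers and shapes with the help of $Q\Pi=TQ$ gives the other two.

(b) The inequalities in \eqref{eqn:LP} say that $\tK\Pi'\subseteq K=\tK\Pi$, and the objective equals $M-\tr\Pi'$. Thus $\Pi$ is feasible, and Lemma~\ref{lem:compare}(b) with $\cC=\tK$ shows that it is the only optimum.

(c) Row $i$ of \eqref{eqn:inverse} is the identity $e_i\Pi=\tc\,\Pi+(e_i-\tc)\Pi$. The matrix $T$ is feasible by (a). Given a feasible $T'$, define $\Pi'$ by \eqref{eqn:inverse} with $T'$ in place of $T$. Then $\Pi'\one=\one$, $\Pi'^\circ=T'$ and $\tc\,\Pi'=c$, so $T'^T\tS\,T'\preceq\Sigma$ gives $\tilde\cE\Pi'\subseteq\cE=\tilde\cE\Pi$. By Lemma~\ref{lem:compare}(b) with $\cC=\tilde\cE$, either $T'=T$ or $\tr T'<\tr T$. Hence $(c,\Sigma,\Omega)$ determines $T$ and then $\Pi$. If $\Omega=0$, then $\tS^{1/2}T\tS^{1/2}$ is positive definite with square $\tS^{1/2}\Sigma\,\tS^{1/2}$, which gives \eqref{eqn:closed}.
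\end{IEEEproof}

To recover the binary theorem, label the hypotheses $0,1$ and put $\nu=\nu^\ast(P_0,P_1)$ and $\tilde\nu=\nu^\ast(\tP_0,\tP_1)$. By \eqref{eqn:ray}, $K=\cE$ is a segment with one endpoint $(1,-\nu)/(1-\nu)$, and similarly for $\tK$. As $1-\pi_0>\pi_1$, the first relation in \eqref{eqn:relations} at $u=(1,0)^T$ is
\[
\frac{1-\pi_0-\tilde\nu\pi_1}{1-\tilde\nu}=\frac1{1-\nu},\qquad\text{that is,}\qquad \pi_0+\tilde\nu\pi_1=\frac{\tilde\nu-\nu}{1-\nu}.
\]
This is the first equation of \cite[Thm.~1]{wei2014}, and $u=(0,1)^T$ gives the second. There is no circulation, and $(c,\Sigma)$ encodes the two endpoints, so part (c) is the bijection of \cite{wei2014}. For general $M$, \eqref{eqn:closed} is the familiar formula for the monotone linear map between two ellipsoids.

Program \eqref{eqn:LP} has infinitely many constraints as written. On a finite alphabet, $\tP$ is a matrix and $K=\{z\in\cA:zG\ge0\}$ for some matrix $G$. For example, $G$ may hold historical likelihoods with the same overlap, possibly on another alphabet. The cone $\{z:z\tP\ge0\}$ is generated by $\tK$, so by Farkas' lemma the inequalities in \eqref{eqn:LP} are equivalent to $\Pi'G=\tP\Lambda$ for some entrywise non-negative $\Lambda$. The program then has size polynomial in $M$ and the alphabet sizes.

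The next result covers inexact inputs. Its constant does not depend on the likelihoods.

\begin{theorem}\label{thm:stab}
Let $(P,\Pi)$ and $(P',\Pi')$ be solutions, with $\Pi$ satisfying \eqref{eqn:pos}. If $\delta\geq0$ and
\begin{equation}\label{eqn:approx}
1-\nu_P(a,o)\le(1+\delta)\bigl(1-\nu_{P'}(a,o)\bigr)\qquad(a\in\Delta),
\end{equation}
then $S'\preceq(1+\alpha)S$, with $\alpha$ given by \eqref{eqn:alpha} and \eqref{eqn:angles}. In particular, if $\Omega=0$, then
\[
S'\preceq\bigl(1+\delta+\eta\lceil\log_2(M-1)\rceil\bigr)S .
\]
In this last bound the coefficient of $\delta$ is optimal, and that of $\eta$ is of optimal order in $M$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eqn:ray}, condition \eqref{eqn:approx} is equivalent to $K(P')-o\subseteq(1+\delta)(K-o)$. The bound follows from Lemma~\ref{lem:compare}(a) with $\cC=\tK$.

For optimality, let $B$ be an invertible $n\times n$ matrix whose operator norm, for some inner-product norm on rows, is at most $1+\delta$. Put $\Pi=\one o+sQ^TQ$ and $\Pi'=\one o+sQ^TBQ$, with $s>0$ so small that both are stochastic. By Lemma~\ref{lem:body}(b), we may take $\tK$ to be a large ball about $o$ in this norm. Both matrices then belong to solutions by Lemma~\ref{lem:body}(c), and \eqref{eqn:approx} holds. The choice $B=(1+\delta)I$ gives equality with $\eta=0$.

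Next, as in \cite{kahan1973}, let $N_{jk}=1/(k-j)$ for $k>j$ and $N_{jk}=0$ otherwise, and let $B=I+\eta_0N/2$ with $\eta_0>0$. Its spectral radius is $1$, so a suitable norm exists for every $\delta>0$. Hilbert's inequality gives $\|N-N^T\|\le4$, so $\eta\le\eta_0$. The Rayleigh quotient of $S'/s$ at the vector of ones is
\[
1+\frac{\eta_0}{2n}\sum_{d=1}^{n-1}\frac{n-d}{d}\ \ge\ 1+\frac{\eta_0}{2}(\ln n-1),
\]
so the logarithm cannot be removed.
\end{IEEEproof}

\begin{remark}
The part of $\Pi$ not contained in $T$ is the average row $o\Pi$, and it is controlled as well. Since $\Pi u=Q^TTQu+(o\Pi u)\one$, \eqref{eqn:relations} gives $o\Pi u=h(u)-\tilde h(Q^TTQu)$. Hence $\|o\Pi'-o\Pi\|$ is at most the Hausdorff distance between $K(P')$ and $K$ plus $\|T'-T\|\max_{z\in\tK}\|z-o\|$.
\end{remark}

We now show that Theorem~\ref{thm:main} cannot be simplified in three natural ways. The proof uses the pole placement theorem \cite{wonham1967}: if $(Z,b)$ is a controllable real pair, then $Z+bk$ has any prescribed real monic characteristic polynomial of the right degree for a suitable real row $k$.

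\begin{theorem}\label{thm:nec}
Let $M\ge3$ and $m=(M-1)(M-2)/2$.

(a) Every stochastic $\Pi$ with positive entries that satisfies \eqref{eqn:pos} lies, for some $\tP$, on an $m$-dimensional manifold of solutions that satisfy \eqref{eqn:pos} and have the same $\nu_P$. Hence a continuous statistic of $\Pi$ that always determines $\Pi$ together with $\tP$ and $\nu_P$ has at least $m$ real coordinates.

(b) Let $L:\bbR^{M\times M}\to\bbR^m$ be linear. Suppose that Theorem~\ref{thm:main}(b) remains true, for all $\tP$, when the constraint $\Omega'=\Omega$ is replaced by $L(\Pi')=L(\Pi)$. Then the two constraints are equivalent for matrices with unit row sums.

(c) For every finite list of pairs $a_l\ne b_l$ in $\Delta$, some $\tP$ has a continuum of solutions that satisfy \eqref{eqn:pos} and share the same $\Omega$ and the same values $\nu_P(a_l,b_l)$.
\end{theorem}
\begin{IEEEproof}
(a) Let $\mu$ be uniform on the unit sphere of $\one^\perp$, let $P_i(dy)=(1+y_i)\mu(dy)$, and let $\tP=\Pi P$. The $P_i$ are linearly independent. The orthogonal matrices $U$ with $U\one=\one$ form a group of dimension $m$. The measure $(UP)_i$ has density $1+(Uy)_i$, so $UP$ arises from $P$ by a rotation of the observation, and $\nu_{UP}=\nu_P$. For $U$ near $I$, the pair $(UP,\Pi U^{-1})$ is a solution satisfying \eqref{eqn:pos}. The statistic must be injective on this manifold, so it has at least $m$ coordinates by invariance of domain.

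(b) Fix $w\in\cA$. For $X\in\bbR^{n\times n}$ let $D_w(X)=(I-\one w)Q^TXQ$. This matrix satisfies $D\one=0$, $wD=0$ and $D^\circ=X$. The space $W=\{X:L(D_w(X))=0\}$ has dimension at least $n^2-m=n(n+1)/2$.

We claim that $X$ and $X^T$ have the same column space for every $X\in W$. Suppose not, and choose the sign of $X$ so that $\tr X\ge0$. Write $X=UV^T$, where $U,V$ are $n\times r$ of rank $r$. Their column spaces differ, so there is a column $f$ with $f^TU=0$ and $V^Tf\ne0$. For $F=F_0+fg^T+\beta ff^T$ we have
\[
V^TFU=V^TF_0U+(V^Tf)(g^TU).
\]
The linear map $F_0\mapsto V^TF_0U$ is onto, and the matrices that form a controllable pair with a given nonzero column are dense. We may therefore choose $F_0$ near $I$ so that $F_0+F_0^T\succ0$ and $(V^TF_0U,V^Tf)$ is controllable. The row $g^TU$ is arbitrary, so we may choose $g$ to put all eigenvalues of $V^TFU$ in the open left half-plane. Finally, choose $\beta$ so large that $F+F^T\succ0$.

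The matrix $XF$ has rank $r$ and shares the $r$ eigenvalues of $V^TFU$, so its zero eigenvalue is semisimple. For small $\epsilon>0$, the eigenvalue $1$ of $I+\epsilon XF$ is thus semisimple and the others lie inside the unit disk. Hence $I+\epsilon XF$ is non-expansive for some inner-product norm on rows. Put
\[
\Pi=\one o+sQ^TF^{-1}Q,\qquad \Pi'=\Pi+\epsilon sD_w(X).
\]
For small $s,\epsilon>0$, both are stochastic and satisfy \eqref{eqn:pos}. The matrix $\Pi'\Pi^{-1}$ fixes $w$, and $(\Pi'\Pi^{-1})^\circ=I+\epsilon XF$, so it maps every ball about $w$ into itself. By Lemma~\ref{lem:body}, we may take $\tK$ to be such a ball, so large that $\Pi$ belongs to a solution. Then $\tK\Pi'\subseteq\tK\Pi$, $L(\Pi')=L(\Pi)$, $\tr\Pi'\ge\tr\Pi$ and $\Pi'\ne\Pi$. This contradicts the hypothesis and proves the claim.

For a subspace $E\subseteq\bbR^n$, let $W_E$ consist of the $X\in W$ with column space in $E$. If $0\ne f\in E$, the claim gives $W_{E\cap f^\perp}=\{X\in W_E:Xf=0\}$. Since $Xf\in E$, this space has dimension at least $\dim W_E-\dim E$. Descending from $\bbR^n$ to the line spanned by any $u\neq0$ leaves dimension at least $n(n+1)/2-(n+\dots+2)=1$. Thus $uu^T\in W$ for every $u$, and $W$ contains all symmetric matrices.

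This holds for every $w$, and $D_o(I)-D_w(I)=\one(w-o)$. Hence $L(D)=0$ whenever $D\one=0$ and $D^\circ$ is symmetric. These matrices have codimension $m$ in $\{D:D\one=0\}$. By (a), $L$ has rank at least $m$ on that space, so it annihilates no others.

(c) Choose a column $u\ne0$ with $ou=0$, $\max_i|u_i|<1$ and $(a_l-b_l)u\ne0$ for all $l$. Since $n\ge2$, there is a row $v\ne0$ with $v\one=vu=0$. By Lemma~\ref{lem:body}(b), choose $P$ with $K=\{z\in\cA:|zu|\le1,\ \|z\|\le R\}$. Take $R>1$ so large that each ray from $b_l$ through $a_l$ reaches $|zu|=1$ at a point of norm less than $R$. For small $|t|$, the set $K+tv$ contains $\Delta$, and these rays leave it at the same points. Let $\tP=\Pi P$ with $\Pi$ as in (a). The matrices $\Pi+t\one v$ have the same $T$ and map $\tK$ onto $K+tv$. By Lemma~\ref{lem:body}(a) and (c), they give the required solutions.
\end{IEEEproof}

Part (c) rules out, in particular, a version of Theorem~\ref{thm:main} based on the pairwise proportions $\nu^\ast(P_i,P_j)$ and the circulation alone.

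\section{Contamination-Robust Hypothesis Testing}
\label{sec:robust}

With exact inputs, Theorem~\ref{thm:main} yields $P=\Pi^{-1}\tP$ and hence the Bayes rule for any priors and costs. This section treats the case in which the overlap is only bounded. All solutions in it satisfy \eqref{eqn:pos} and have $\Omega=0$, so that $T=S\succ0$.

First suppose that one bound $\bar h_i\ge h(e_i^T)$ is known for each hypothesis. For $M=2$ these are upper bounds on the two maximal mixture proportions, as in \cite{wei2014}. Consider the convex program
\begin{equation}\label{eqn:logdet}
\max_{\Pi'}\ \ln\det T'\quad\text{s.t.}\quad\Pi'\one=\one,\quad T'=T'^T\succ0,\quad \tilde h(\Pi'e_i^T)\le\bar h_i\quad(i=1,\dots,M).
\end{equation}
We analyze it by the trace and determinant comparison that is standard for positions of maximal volume; see \cite{artstein2021}.

\begin{lemma}\label{lem:perclass}
Program \eqref{eqn:logdet} has a maximizer. For any maximizer $\hat\Pi$, the eigenvalues $\lambda_k$ of $T^{-1}\hat T$ satisfy
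\[
\sum_{k=1}^n(\lambda_k-1-\ln\lambda_k)\le\sum_{i=1}^M(\bar h_i-1).
\]
If every $\bar h_i$ equals $1$, then $\hat\Pi=\Pi$.
\end{lemma}
\begin{IEEEproof}
The matrix $\Pi$ is feasible by \eqref{eqn:relations}. The rows of a feasible matrix lie in the bounded set $\{z\in\cA:z_i\le\bar h_i\text{ for all }i\}$, and the objective tends to $-\infty$ as $T'$ becomes singular, so a maximizer exists. The matrix $T^{-1}\hat T$ is similar to a positive definite one, and $\sum_k\ln\lambda_k\ge0$ by optimality. The rows of $\Pi^{-1}$ lie in $\tK$, so $B=\Pi^{-1}\hat\Pi$ has $B_{ii}\le\bar h_i$. By \eqref{eqn:calc}, $\sum_k(\lambda_k-1)=\tr B-M\le\sum_i(\bar h_i-1)$, and the bound follows. If every $\bar h_i$ is $1$, then every $\lambda_k$ is $1$ and $\hat T=T$. Thus $B=I+\one v$ with $v\one=0$ and all $v_i\le0$, so $v=0$.
\end{IEEEproof}

\begin{remark}
For equal priors, the sufficiently scattered condition requires $\|z\|\le1$ on $K$. The case $\bar h_i=1$ requires only $z_i\le1$ on $K$, which is known as a necessary condition for sufficient scattering \cite{gillis2024}. Within the class of this section, that necessary condition already identifies $\Pi$, and it does so by convex programming.
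\end{remark}

Now take equal priors and unit costs. For a rule $\hH$, let $C_{ij}=P_i(\hH=j)$, and let $\tC=\Pi C$ be its known contaminated counterpart. By \eqref{eqn:calc}, the Bayes risk is
\begin{equation}\label{eqn:risk}
R(\hH,\Pi)=1-\frac{\tr C}{M}=1-\frac{1+\tr(T^{-1}\tC^\circ)}{M}.
\end{equation}
In \cite{wei2014} the worst case is found by listing vertices of a polygon, and it is noted there that this becomes difficult with more hypotheses. When the upper bounds on the overlap are attained by one solution, Theorem~\ref{thm:stab} locates the worst case directly.

\begin{cor}\label{cor:robust}
(a) Let $\mathcal{U}$ be a set of solutions with a member $(\bar P,\bar\Pi)$ such that $\nu_P(\cdot,o)\le\nu_{\bar P}(\cdot,o)$ throughout $\mathcal{U}$. Every rule with $\tC^\circ+(\tC^\circ)^T\succeq0$ satisfies $\max_{\mathcal{U}}R(\hH,\Pi)=R(\hH,\bar\Pi)$. If a maximum likelihood rule for $\bar P$ meets this condition, then it is minimax among all rules.

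(b) Suppose that two solutions satisfy \eqref{eqn:approx}, and also satisfy it with their roles exchanged. Let $\kappa$ be the condition number of $T$. Then a maximum likelihood rule $\hH'$ for $P'$ satisfies
\[
R(\hH',\Pi)\le\min_{\hH}R(\hH,\Pi)+2\delta\sqrt\kappa .
\]
\end{cor}
\begin{IEEEproof}
(a) Theorem~\ref{thm:stab} gives $T\preceq\bar T$, so $T^{-1}\succeq\bar T^{-1}$, and \eqref{eqn:risk} gives the first assertion. Every rule has worst-case risk at least $\min_{\hH}R(\hH,\bar\Pi)$, which gives the second.

(b) Theorem~\ref{thm:stab} gives $T/(1+\delta)\preceq T'\preceq(1+\delta)T$. Hence $\|I-T^{1/2}T'^{-1}T^{1/2}\|\le\delta$ and $\|I-T'^{-1}T\|\le\delta\sqrt\kappa$. For any rule, $C$ is stochastic, so $C^\circ$ has Frobenius norm at most $\sqrt M$. Using $\tC^\circ=TC^\circ$ in \eqref{eqn:risk} and the Cauchy--Schwarz inequality,
\[
|R(\hH,\Pi')-R(\hH,\Pi)|=\frac1M\bigl|\tr\bigl((I-T'^{-1}T)C^\circ\bigr)\bigr|\le\delta\sqrt\kappa .
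\]
Apply this to $\hH'$ and to a maximum likelihood rule for $P$.
\end{IEEEproof}

\begin{remark}
For $M=2$, the condition on $\tC$ in (a) says that the two contaminated error probabilities sum to at most $1$, as assumed in \cite[Lem.~3]{wei2014}. For $M\ge3$ we do not claim that it is automatic, but it can be checked from $\tP$.
\end{remark}

\section{Numerical Examples}
\label{sec:numerical}

We give two ternary examples whose likelihoods are neither jointly irreducible nor sufficiently scattered.

In the first, $Y$ is an angle and $P_i$ has density $1+0.8\cos(y-y_i)$ with respect to the uniform distribution, where $y_i=i\cdot120^\circ$. Let $\pi_{i,i+1}=\pi_+$ and $\pi_{i,i-1}=\pi_-$, with indices modulo $3$. The contaminated densities are $1+0.8|\zeta|\cos(y-y_i-\arg\zeta)$, where
\[
\zeta=1-\tfrac32(\pi_++\pi_-)+\mathrm{i}\,\tfrac{\sqrt3}{2}(\pi_+-\pi_-).
\]
Take $\pi_+=0.3$ and $\pi_-=0.1$. The proportions $\nu_P(e_i,o)=0.2$ and $\nu_{\tP}(e_i,o)=0.6513$ give $|\zeta|=0.4359$. The net flow $3(\pi_+-\pi_-)=0.6$ gives $\im\zeta=0.1732$, and \eqref{eqn:pos} selects the positive root $\re\zeta=0.4$. This recovers $\Pi$, and the resulting test has the optimal risk $0.4461$. Without the circulation, one cannot exclude $\pi_+=\pi_-=0.1880$ with all true densities shifted by $23.4^\circ$. That model has the same $\tP$ and the same $\nu_P$, and its test has true risk $0.4643$.

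In the second example, $P_i$ is uniform on $\{1,2,3\}\setminus\{i\}$, and
\[
\Pi=\begin{pmatrix}0.8&0.1&0.1\\0.2&0.7&0.1\\0.3&0.2&0.5\end{pmatrix},\qquad
\tP=\begin{pmatrix}0.10&0.45&0.45\\0.40&0.15&0.45\\0.35&0.40&0.25\end{pmatrix}.
\]
This $\Pi$ is not symmetric, but it has zero circulation and satisfies \eqref{eqn:pos}. Here $K=\{z\in\cA:z_i\le1\text{ for all }i\}$ contains $(1,1,-1)$, so sufficient scattering fails. Volume minimization prefers the wrong solution in which the true distributions are point masses, because its contamination matrix has absolute determinant $\frac14\det\Pi$. Program \eqref{eqn:LP} returns $\Pi$, and so does \eqref{eqn:logdet} with $\bar h_i=1$.

\section{Conclusion}
\label{sec:conclusion}

We have extended the correspondence between contamination proportions and maximal mixture proportions from two hypotheses to any number, for arbitrary linearly independent likelihoods. The overlap of the true likelihoods always fixes $(M-1)(M+2)/2$ of the $M(M-1)$ contamination parameters, and in the worst case it fixes no more. The circulation supplies the rest, and it is the only linear statistic of that size for which minimizing the total contamination is always exact. The recovery is stable and leads to risk guarantees for circulation-free noise. Estimation of $\tK$ from finite samples and minimax tests under unknown circulation are not treated here.

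\end{document}
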